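# On worst-case rates for Dykstra's algorithm with Bregman projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study dimension-free rates of convergence for Dykstra's algorithm with Bregman projections onto $m$ closed convex sets in a Hilbert space. The projections are taken relative to a strongly convex function with Lipschitz gradient and condition number $\kappa>1$. For linearly regular sets, Pinto and Pischke bounded the number of steps needed for accuracy $\varepsilon$ by an exponential in a power of $1/\varepsilon$. We show that the worst case is polynomial, and that its optimal exponent $p$ satisfies $|p\sin(\pi/m)-\sqrt\kappa|\le 1$. For two sets the exact order is $\varepsilon^{-(\sqrt\kappa+1/\sqrt\kappa)}$. This order is attained by a pyramid and one of its edges, in a dimension that grows with $1/\varepsilon$. We also extend the bounds on the exponent to Hölder regular sets.

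**Keywords:** Dykstra's Algorithm; Bregman Projections; Rates of Convergence; Lower Bounds; Moduli of Regularity

**MSC2020 Classification:** 41A65; 90C25; 41A25; 65J05

## 1. Introduction

Let $C_1,\dots,C_m$, with $m\ge2$, be closed convex subsets of a real Hilbert space $X$ such that
$$C:=\bigcap_{j=1}^m C_j\neq\emptyset.$$
The algorithm of Dykstra [10] and of Boyle and Dykstra [6] computes the projection onto $C$ from projections onto the individual sets. Censor and Reich [7] and Bauschke and Lewis [3] extended it to the projections $P^f_S$ associated with a Bregman distance
$$D_f(x,y):=f(x)-f(y)-\langle x-y,\nabla f(y)\rangle .$$
Let $j_n\in\{1,\dots,m\}$ be congruent to $n$ modulo $m$. Starting from $x_0\in X$, with $q_n:=0$ for $n\le0$, the method is
$$\text{(DB)}\qquad x_n:=P^f_{C_{j_n}}\nabla f^*\big(\nabla f(x_{n-1})+q_{n-m}\big),\qquad q_n:=\nabla f(x_{n-1})+q_{n-m}-\nabla f(x_n).$$
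Its target is $x^*:=P^f_Cx_0$.

Pinto and Pischke [15], extending work of Pinto [14], obtained uniform rates for (DB) from two-sided quadratic bounds on $f$ and a modulus of regularity for the sets. We consider moduli of power type, which include those of the semi-algebraic sets treated in [15].

Multiplying $f$ by a positive constant does not change $(x_n)$. For a differentiable $f:X\to\mathbb R$ we can therefore write the assumptions as follows, with $\kappa>1$, $s:=\sqrt\kappa$, $\nu\ge1$ and $r>0$.

**(A1)** $\frac1{2s}\|x-y\|^2\le D_f(x,y)\le\frac s2\|x-y\|^2$ for all $x,y\in X$.

**(A2)** $\|x_0-x^*\|\le r$, and $\operatorname{dist}(x,C)\le r\max_j\operatorname{dist}(x,C_j)^{1/\nu}$ whenever $\|x-x^*\|\le s\|x_0-x^*\|$.

The case $\nu=1$ is linear regularity. Evaluating the rate of [15] for these data gives the following.

**Theorem 1.1** (special case of [15, Theorems 3.10 and 3.12]). *Under (A1) and (A2), there is $A=A(m,\kappa,\nu,r)$ such that $\|x_n-x^*\|\le\varepsilon$ whenever $0<\varepsilon\le1$ and $n\ge\exp(A\varepsilon^{-4\nu-4})$.*

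Faster rates are known for metric projections, with constants depending on finer properties of the sets [9, 17, 18]. For two sets and metric projections, the dual iteration is a forward-backward method (see Chambolle and Pock [8]). This yields $\|x_n-x^*\|=O(n^{-1/2})$ whenever a dual solution exists. The corresponding $O(1/n)$ estimates for the dual value in non-quadratic settings, due to Beck [4] and Peyré [13], use a bound on a level set or on the dual iterates. One might thus expect the rate $n^{-1/2}$ under linear regularity, with $\kappa$ affecting only the constant.

We show instead that $\kappa$ enters the exponent. Let $p(m,\kappa,\nu)$ be the infimum of all $p>0$ with the following property: for each $r$ there is an $A$ such that
$$\|x_n-x^*\|\le An^{-1/p}\qquad(n\ge1)$$
for every problem satisfying (A1) and (A2), in every Hilbert space.

**Theorem 1.2.** *Let $\kappa>1$, $s=\sqrt\kappa$ and $\nu\ge1$.*

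*(i) For two sets,*
$$p(2,\kappa,\nu)=\max\{s+1/s,\ 4\nu-2\}.$$
*If $\nu=1$ and $r$ is sufficiently large in terms of $\kappa$, the worst-case error after $n$ steps lies between two positive multiples of $n^{-1/(s+1/s)}$.*

*(ii) For every $m\ge2$,*
$$\max\left\{\sqrt{4+\frac{(s-1/s)^2}{\sin^2(\pi/m)}},\ 4\nu-2\right\}\le p(m,\kappa,\nu)\le\max\left\{\frac{s+1}{\sin(\pi/m)},\ 4\nu-2\right\}.$$
*In particular, $|p(m,\kappa,1)\sin(\pi/m)-\sqrt\kappa|\le1$.*

So Theorem 1.1 can be improved to a polynomial bound, but not to one of fixed degree, even for two linearly regular sets. Moreover, the effects of $m$ and $\kappa$ multiply: the optimal degree under linear regularity is asymptotic to $m\sqrt\kappa/\pi$ as both tend to infinity.

The cause is that $x-y$ and $\nabla f(x)-\nabla f(y)$ need not be parallel. The cosine of their angle can be as small as the classical Kantorovich constant $2s/(1+s^2)$, and this allows the corrections $q_n$ to grow like a power of $n$. The main task in the lower bounds is to sustain this growth with one fixed function $f$, with regular sets, and from zero initial corrections.

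## 2. Assumptions and lemmas

We first compare our assumptions with those of [15].

**Remark 2.1.** A function satisfying (A1) is Legendre and co-finite, and the conditions (C1)–(C4) of [15] hold for it. All our examples therefore lie within the scope of that paper.

Conversely, [15] works with a Legendre function on a reflexive Banach space and assumes
$$D_f(x,y)\ge\theta(b)\|x-y\|^2,\qquad \|\nabla f(x)-\nabla f(y)\|\le\Theta(b)\|x-y\|$$
on $\overline B_b(0)\cap\operatorname{int}\operatorname{dom}f$. The gradient of a Legendre function blows up at the boundary of its domain [1], so here $\operatorname{dom}f=X$. A Banach space carrying a strongly convex function with Lipschitz derivative on a ball has an equivalent Hilbert norm [5, Theorem 2.5]. Pass to such a norm, adjust $\theta$ and $\Theta$, and let $\overline B_\varrho(0)$ contain $x^*$ and the iterates.

Our upper bounds use (A1) only on $\overline B_{3\varrho}(0)$, and the error bound only on $\overline B_\varrho(0)$. For moduli of power type they thus apply in the full setting of [15], with any $\kappa>1$ such that $\kappa\ge\Theta(3\varrho)/(2\theta(3\varrho))$.

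The variational characterization of Bregman projections gives the following description of the method.

**Lemma 2.2** (see [3, 15]). *Sequences $(x_n)$ and $(q_n)$, with $q_n=0$ for $n\le0$, satisfy (DB) if and only if, for every $n\geq 1$,*
$$q_n-q_{n-m}=\nabla f(x_{n-1})-\nabla f(x_n)\quad\text{and}\quad x_n\in\operatorname*{argmax}_{x\in C_{j_n}}\langle x,q_n\rangle .$$

The next lemma follows from the standard interpolation inequality for smooth strongly convex functions (see [16]). We include the argument to show where (A1) is used.

**Lemma 2.3.** *Assume (A1), and put $h:=x-y$ and $h':=\nabla f(x)-\nabla f(y)$. Then*
$$\|h\|^2+\|h'\|^2\le2(s+1)D_f(x,y),\qquad \|h-h'\|^2\le\frac{2(s-1)^2}{s}D_f(x,y).$$

*Proof.* Put $\ell:=s-1/s$, $\psi:=f-\|\cdot\|^2/(2s)$ and $w:=h'-h/s$. For $\|v\|\le\|h\|$,
$$0\le D_\psi(x-v,y)=D_\psi(x-v,x)+D_\psi(x,y)-\langle v,w\rangle\le\tfrac\ell2\|v\|^2+D_\psi(x,y)-\langle v,w\rangle.$$
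Taking $v$ of norm $\|h\|$ gives $\|w\|\le\ell\|h\|$. We may therefore take $v=w/\ell$. With $\Sigma:=\|h\|^2+\|h'\|^2$, this yields
$$2\ell D_f(x,y)\ge\Sigma-\tfrac2s\langle h,h'\rangle.\tag{1}$$
The right-hand side is at least $(1-1/s)\Sigma$, which proves the first claim.

Adding (1) to its version with $x$ and $y$ exchanged gives $\Sigma\le(s+1/s)\langle h,h'\rangle$. This is equivalent to
$$\tfrac{s+1}{s-1}\|h-h'\|^2\le\Sigma-\tfrac2s\langle h,h'\rangle,$$
and (1) now gives the second claim. □

**Lemma 2.4.** *Let $c,B>0$, $\nu\ge1$ and $\gamma:=1/(1+c)$, with $\gamma(2\nu-1)<1$. Let $(\delta_k)$ and $(\rho_k)$ be nonnegative sequences with $\delta_0,\rho_0\le B$ and $\Delta_k:=\delta_{k-1}-\delta_k\ge0$. If*
$$\delta_k+\rho_k-\rho_{k-1}\le2\sqrt{c\rho_k\Delta_k}+B\Delta_k^{1/(2\nu)}\qquad(k\ge1),$$
*then $\delta_k=O(k^{-\gamma})$, with a constant depending only on $c,B,\nu$.*

*Proof.* Choose $\eta<1$ with $\eta':=\eta/(2\nu-1)>\gamma$. Put
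$$V_k:=\rho_k+(1+c)k\delta_k,\qquad b_k:=(1+c)(k-1)-k^\eta,$$
and fix $k_0$ such that $b_k>c$ for $k\ge k_0$. The hypothesis bounds $\rho_k$ in terms of $\rho_{k-1}$, so $V_{k_0}=O(1)$.

For $k>k_0$, Young's inequality gives
$$2\sqrt{c\rho_k\Delta_k}\le c\rho_k/b_k+b_k\Delta_k,\qquad B\Delta_k^{1/(2\nu)}\le k^\eta\Delta_k+O(k^{-\eta'}).$$
Consequently,
$$V_k-V_{k-1}\le c\delta_k+\frac{c\rho_k}{b_k}+O(k^{-\eta'})\le\frac c{b_k}V_k+O(k^{-\eta'}).$$
Since $c/b_k=(1-\gamma)/k+O(k^{\eta-2})$, the product $\pi_k:=\prod_{i=k_0+1}^k(1-c/b_i)$ is of order $k^{\gamma-1}$. Hence
$$\pi_kV_k\le\pi_{k-1}V_{k-1}+O(k^{\gamma-1-\eta'}).$$
The errors are summable. Thus $V_k=O(k^{1-\gamma})$, and the claim follows. □

## 3. Main results

In Sections 3.1 and 3.2 we assume (A1) and (A2). Implicit constants there depend only on $m,\kappa,\nu,r$, unless stated otherwise.

### 3.1. The duality gap and its decrease

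For $n\ge1$, write
$$h_n:=x_{n-1}-x_n,\qquad h_n':=\nabla f(x_{n-1})-\nabla f(x_n),\qquad d_n:=D_f(x_n,x_{n-1}).$$
We follow the duality gap
$$\delta_n:=D_f(x^*,x_n)+\sum_{k=n-m+1}^n\langle x_k-x^*,q_k\rangle\ \ge\ \frac1{2s}\|x_n-x^*\|^2,$$
where terms involving $q_k$ with $k\le0$ are zero. As in [3] and [15, Lemma 3.1], the three-point identity gives
$$\delta_{n-1}-\delta_n=d_n+\langle x_{n-m}-x_n,q_{n-m}\rangle\ge d_n.\tag{2}$$
In particular, $\delta_n\le\delta_0\le\frac s2\|x_0-x^*\|^2$, so all iterates lie in the ball specified in (A2).

We work in the Hilbert space $X^m$. Let $\iota_k:X\to X^m$ be the embedding into position $j_k$, and let $\Pi$ be the orthogonal projection onto the tuples with sum zero. For $n\ge m$ put
$$\mathbf x_n:=\sum_{k=n-m+1}^n\iota_kx_k,\qquad \mathbf q_n:=\sum_{k=n-m+1}^n\iota_kq_k,$$
$$G_n:=\Pi\mathbf x_n,\qquad U_n:=\Pi\mathbf q_n,\qquad E_n:=\sum_{k=n-m+2}^nd_k.$$
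Then $\|G_n\|^2=O(E_n)$ and $\|U_m\|=O(1)$. Also, $U_n-U_{n-1}=\Pi\iota_nh'_n$ for $n>m$.

**Lemma 3.1.** *For all $n,l\ge m$:*

*(i) $\langle G_n,U_l-U_n\rangle\le\delta_l-\delta_n+O(E_n)$;*

*(ii) $\delta_n\le\langle G_n,U_n\rangle+O(E_n^{1/(2\nu)})$.*

*Proof.* Let $\bar x$ be the mean of the entries of $\mathbf x_n$, and put $\varphi(x):=D_f(x^*,x_0)-D_f(x,x_0)$. The entries of $\mathbf q_l$ sum to $\nabla f(x_0)-\nabla f(x_l)$. Moreover,
$$D_f(x,x_l)-D_f(x,x_0)-\langle x,\nabla f(x_0)-\nabla f(x_l)\rangle$$
is independent of $x$. Comparing its values at $x^*$ and $\bar x$ gives
$$\delta_l=\varphi(\bar x)+\langle G_n,U_l\rangle+D_f(\bar x,x_l)+\langle\mathbf x_l-\mathbf x_n,\mathbf q_l\rangle.$$
The last two terms are nonnegative by Lemma 2.2. For $l=n$ their sum is $O(E_n)$. Subtracting the two identities proves (i).

For (ii), use the concavity of $\varphi$ and the variational inequality for $x^*$:
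$$\varphi(\bar x)\le\langle\bar x-x^*,\nabla f(x_0)-\nabla f(x^*)\rangle\le\|\nabla f(x_0)-\nabla f(x^*)\|\operatorname{dist}(\bar x,C).$$
Since $\bar x$ is within $O(\sqrt{E_n})$ of every $C_j$, (A2) completes the proof. □

The next estimate is the source of the factor $\sin(\pi/m)$. Put
$$\lambda:=\frac m{2\sin(\pi/m)},\qquad P:=\frac{s+1}{\sin(\pi/m)}>2.$$

**Proposition 3.2.** *Let $J$ be a positive multiple of $m$, and let $N:=J^3$, $a\ge m$, $b:=a+N$ and $\Delta:=\delta_a-\delta_b$. Then*
$$W:=\sum_{n=a+m}^bG_n+\lambda(U_b-U_a)\quad\text{satisfies}\quad\|W\|^2\le\big(P-2+O(J^{-1/2})\big)\lambda N\Delta.$$

*Proof.* By the pigeonhole principle, there is $a'\in[a,a+2J^2-2J]$ with $\delta_{a'}-\delta_{a'+2J}\le\Delta/J$. By (2) and Cauchy–Schwarz, replacing $a$ by $a'$ changes $W$ by $O(J\sqrt\Delta)$. Put $\Delta':=\delta_{a'}-\delta_b\le\Delta$.

For the rest of the proof, redefine $h_n$ and $h_n'$ to be zero unless $a'<n\le b$. Sums without limits run over $\mathbb Z$. By Lemma 2.3,
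$$\sum(\|h_n\|^2+\|h_n'\|^2)\le2(s+1)\Delta'.\tag{3}$$

Let $S$ be the cyclic shift on $X^m$, so that $S\iota_k=\iota_{k+1}$. On the range of $\Pi$, the operator $S-I$ has an inverse $R$ with $\|R\|\le1/(2\sin(\pi/m))=\lambda/m$. Define
$$\widetilde G_n:=R\sum_{k=n-m+2}^n(\iota_k-\iota_{n+1})h_k,\qquad g_n:=R\Pi\sum_{k=n-m+1}^n\iota_kh_k,\qquad w_n:=\frac1J\sum_{k=n+1}^{n+J}\Pi\iota_kh_k'.$$
For $a'+m\le n\le b$, computing $(S-I)\mathbf x_n$ shows that $\widetilde G_n=G_n$. For these $n$ we also have $Jw_n=U_{\min(n+J,b)}-U_n$. There are at most $2m$ other nonzero vectors $\widetilde G_n$, each of norm $O(\sqrt\Delta)$.

The total coefficient of $h_k$ is $mR\Pi\iota_k$ in both $\sum\widetilde G_n$ and $\sum g_n$. Hence
$$W=\sum(g_n+\lambda w_n)+O(J\sqrt\Delta).\tag{4}$$
In both sums, $h_k$ occurs only in the terms with $k\le n<k+m$. Summation by parts therefore gives
$$\Big|\sum\langle g_n-\widetilde G_n,w_n\rangle\Big|\le O(1)\Big(\sum\|h_n\|^2\Big)^{1/2}\Big(\sum\|w_{n+1}-w_n\|^2\Big)^{1/2}=O(\Delta/J).$$
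Using $\|w_n\|=O(\sqrt{\Delta/J})$ and Lemma 3.1(i), we obtain
$$\sum\langle g_n,w_n\rangle\le-\frac1J\sum_{n=a'+m}^b(\delta_n-\delta_{\min(n+J,b)})+O(\Delta/\sqrt J).$$
The sum on the right telescopes to $\sum_{n=a'+m}^{a'+m+J-1}(\delta_n-\delta_b)$, which is at least $J(\Delta'-\Delta/J)$. Thus
$$\sum\langle g_n,w_n\rangle\le-\Delta'+O(\Delta/\sqrt J).\tag{5}$$

Any $m$ consecutive embeddings $\iota_k$ have orthogonal ranges. Therefore
$$\sum\|g_n\|^2\le\frac{\lambda^2}m\sum\|h_n\|^2,\qquad\sum\|w_n\|^2\le\frac1m\sum\|h_n'\|^2.$$
Together with (3) and (5), this gives
$$\sum\|g_n+\lambda w_n\|^2\le\lambda(P-2)\Delta'+O(\Delta/\sqrt J).$$
At most $N+2J$ terms are nonzero, so (4) and Cauchy–Schwarz prove the claim. □

### 3.2. Polynomial rates of convergence

**Theorem 3.3.** *Assume (A1) and (A2), and let $p>4\nu-2$. Suppose that either $p>(s+1)/\sin(\pi/m)$, or $m=2$ and $p\ge s+1/s$. Then $\|x_n-x^*\|\le An^{-1/p}$ for all $n\geq1$, where $A$ depends only on $m,\kappa,\nu,r,p$.*

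*Proof.* Put $c:=p/2-1$ and $\gamma:=2/p$, so that $\gamma(2\nu-1)<1$. It suffices to show that $\delta_n=O(n^{-\gamma})$, where constants may now also depend on $p$.

First let $m=2$ and $p\ge s+1/s$. Then $E_n=d_n$ and $c\ge(s-1)^2/(2s)$. For $n>2$, Lemma 2.3 gives
$$\|G_n+U_n-U_{n-1}\|^2=\tfrac12\|h_n-h_n'\|^2\le2cd_n.$$
With $\rho_n:=\|U_n\|^2/2$, Lemma 3.1(ii) yields
$$\delta_n+\rho_n-\rho_{n-1}\le\langle G_n+U_n-U_{n-1},U_n\rangle+O(d_n^{1/(2\nu)})\le2\sqrt{c\rho_nd_n}+O(d_n^{1/(2\nu)}).$$
By (2), Lemma 2.4 applies after a shift of the index.

Now let $p>P$. In Proposition 3.2, fix $J$ so large that $\|W\|^2\le2c\lambda N'\Delta$, where $N':=N-m+1$. For $a+m\le n\le b$, both $\|G_n\|$ and $\|U_b-U_n\|$ are $O(\sqrt\Delta)$. Lemma 3.1(ii) therefore gives
$$\delta_b\le\delta_n\le\langle G_n,U_b\rangle+O(\Delta^{1/(2\nu)}).$$
Average over these $N'$ values of $n$, and put $\rho_n:=\lambda\|U_n\|^2/(2N')$. Then
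$$\delta_b+\rho_b-\rho_a\le\frac{\langle W,U_b\rangle}{N'}+O(\Delta^{1/(2\nu)})\le2\sqrt{c\rho_b\Delta}+O(\Delta^{1/(2\nu)}).$$
Apply Lemma 2.4 along the indices $m+kN$, and use the monotonicity of $(\delta_n)$. □

### 3.3. A lower bound for any number of sets

We prescribe a trajectory and then fit the function and the sets to it. Using a curve that moves through infinitely many dimensions to build such sets is an idea familiar from Hundal's example [11]. From here on, auxiliary notation is local to each construction.

**Theorem 3.4.** *Let $m\ge2$, $\kappa>1$ and*
$$2<p<\sqrt{4+\frac{(s-1/s)^2}{\sin^2(\pi/m)}}.$$
*There are a separable Hilbert space $X$, a function $f$ satisfying (A1), closed convex sets $C_1,\dots,C_m$ with nonempty intersection, a constant $\Gamma$ and a point $x_0$ such that*
$$\operatorname{dist}(\cdot,C)\le\Gamma\max_j\operatorname{dist}(\cdot,C_j)\ \text{ on }X\qquad\text{and}\qquad\inf_{n\ge1}n^{1/p}\|x_n-x^*\|>0.$$

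*Proof.* Put
$$\gamma:=\frac2p,\qquad a:=\frac{1-\gamma}2,\qquad b:=\frac{1+\gamma}2,\qquad\alpha:=\frac\pi m,\qquad\zeta:=e^{2i\alpha},\qquad\omega:=1-i\cot\alpha.$$
The assumption on $p$ says that $\sin\alpha\sqrt{\gamma^{-2}-1}<(s-1/s)/2$.

*Step 1: The basic vectors.* Let $V:=L^2(\mathbb R;\mathbb C)\oplus\mathbb Cv_0$, with $\|v_0\|=1$. We regard $V$ as a real Hilbert space, using the real part of the Hermitian product. Let $T_t$ act on $L^2$ by $u\mapsto u(\cdot+t)$ and fix $\mathbb Cv_0$.

Let $\phi(x)$ be the positive multiple of $e^{-abx^2}$ with norm one. Then
$$\langle\phi,T_t\phi\rangle=e^{-abt^2/2},\qquad\langle\phi,T_t\phi'\rangle=-abt\,e^{-abt^2/2},\qquad\|\phi'\|^2=ab.$$
For $\epsilon\ge0$, put $a_\epsilon:=a+\epsilon\gamma/(2b)$ and define
$$d:=-a\phi-\phi',\qquad g:=a_\epsilon\phi-\phi'+\epsilon v_0,$$
$$F(t):=e^{-bt}\langle\phi,T_tg\rangle-\epsilon e^{-\gamma t/2}=(a_\epsilon+abt)e^{-bt-abt^2/2}-\epsilon e^{-\gamma t/2}.$$
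The choice of $a_\epsilon$ ensures that $F'(0)=0$.

For $\epsilon=0$, the inequality $1+bt\le e^{bt}$ shows that $F$ has a strict global maximum $a$ at $0$. In this case $F''(0)=-ab$, and $F$ vanishes at $\pm\infty$. As $\epsilon\to0$, the first summand of $F$ converges uniformly, together with two derivatives. The second summand is negative and tends to zero in $C^2$ on compact intervals. Hence, for small $\epsilon>0$,
$$F(t)\le F(0)\ \text{ for all }t,\qquad F(0)>0.\tag{6}$$

For $\epsilon=0$ we also have $\|g\|^2=\|d\|^2=a$ and $\langle g,d\rangle=a\gamma$. We may thus fix $\epsilon>0$ such that (6) holds, the angle $\angle(g,d)$ is acute, and
$$\sin\alpha\,\tan\angle(g,d)=(s_0-1/s_0)/2\qquad\text{for some }s_0\in(1,s).$$

Decompose $g=g^\parallel+g^\perp$ into its components parallel and orthogonal to $d$. Put
$$\xi:=\omega g^\parallel+g^\perp,\qquad\eta:=\tfrac12\sigma m\,\omega d,$$
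where $\sigma>0$ is chosen so that $\|\eta\|=\|\xi\|$. The real part of $\xi$ is $g$. Since $|\omega|=1/\sin\alpha$, we have $\tan\angle(\xi,\eta)=(s_0-1/s_0)/2$.

The real plane spanned by $\omega d$ and $g^\perp$ therefore has an orthonormal basis $v_1,v_2$ in which $\xi$ and $\eta$ are the same multiple of $(1,s_0)$ and $(s_0,1)$, respectively. This basis is also orthonormal for the Hermitian product. Let $B$ be the complex-linear Hermitian operator of rank two with
$$Bv_1=(s_0-1)v_1,\qquad Bv_2=(1/s_0-1)v_2.$$
Then $(I+B)\xi=\eta$. The $L^2$-components of $v_1,v_2$ are Schwartz functions, so $B_t:=T_tBT_{-t}$ is smooth in operator norm, with bounded derivatives.

*Step 2: The trajectory.* For real $n\ge1$, put $u(n):=\sigma n^aT_{\ln n}\phi$ and $z_n:=\sqrt{\epsilon\sigma m}\,n^{-\gamma/2}$. For integer $n$, define the following points of $V\oplus\mathbb R$:
$$\hat x_n:=(\zeta^nn^{-b}T_{\ln n}\xi,\ z_n),\qquad\hat q_n:=(\zeta^nu(n),\ -z_n/m).$$
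Then
$$\langle\hat x_l,\hat q_n\rangle=\sigma n^{-\gamma}F(\ln(l/n))\qquad\text{if }l\equiv n\pmod m.\tag{7}$$

We have $u'(n)=-\sigma n^{-b}T_{\ln n}d$ and $u''(n)=O(n^{-b-1})$. Furthermore,
$$\sum_{l=0}^{m-1}\zeta^{-l}=0,\qquad\sum_{l=0}^{m-1}l\zeta^{-l}=-\frac{m\omega}2.$$
Taylor's formula thus gives, for a constant $c_1$,
$$\hat y_n:=-\sum_{l=0}^{m-1}\hat q_{n-l}=\big(\zeta^nn^{-b}T_{\ln n}\eta,\ z_n+c_1z_n/n\big)+O(n^{-b-1}).\tag{8}$$

*Step 3: A function with approximately the required gradients.* Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. For $z>0$, let $t(z):=p\ln(z_1/z)$, so that $t(z_n)=\ln n$. For large $K$, define
$$\Phi(v,z):=\tfrac12\,\chi\Big(2+\tfrac1K\ln\tfrac{\|v\|}z\Big)\langle B_{t(z)}v,v\rangle\qquad(z>0,\ v\ne0),$$
and put $\Phi:=0$ elsewhere. This function is $C^1$, is smooth away from the origin, and has $\nabla\Phi(0)=0$.

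Away from the origin, the Hessian of $\Phi$ differs from $\chi(\cdots)B_{t(z)}\oplus0$ by $O(1/K)$. Indeed, the first two $v$-derivatives of the cutoff are $O(K^{-1}\|v\|^{-1})$ and $O(K^{-1}\|v\|^{-2})$. Each $z$-derivative contributes a factor $O(1/z)$, and $1/z\le e^{-K}/\|v\|$ on the support.

For large $n$, the cutoff equals $1$ near $\hat x_n$, because $n^{-b}/z_n\to0$. Writing $\dot B_0$ for the derivative of $B_t$ at $t=0$, we get
$$\partial_z\Phi(\hat x_n)=-\frac{n^{-2b}}{\gamma z_n}\langle\dot B_0\xi,\xi\rangle=c_2z_n/n$$
for a constant $c_2$.

Since $z_n/n$ is a constant multiple of $z_n^{1+p}$, a suitable multiple $\psi$ of $|z|^{2+p}$ satisfies $\psi'(z_n)=(c_1-c_2)z_n/n$. Cutting $\psi$ off outside a small neighbourhood of $0$ makes $\sup|\psi''|$ arbitrarily small, and preserves this identity for large $n$. Put
$$f_0(v,z):=\tfrac12\|v\|^2+\tfrac12z^2+\Phi(v,z)+\psi(z).$$
Choose $K$ and the cutoff of $\psi$ so that, away from the origin, the Hessian of $f_0$ has spectrum in $[1/s_1,s_1]$ for some fixed $s_1<s$. By (8) and $(I+B)\xi=\eta$,
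$$\nabla f_0(\hat x_n)=\hat y_n+O(n^{-b-1}).\tag{9}$$

*Step 4: Exact gradients and zero initial corrections.* Let $X:=V\oplus\mathbb R\oplus\mathbb R^m$, and let $e_1,\dots,e_m$ be the standard basis of $\mathbb R^m$. Put $f_1(v,z,w):=f_0(v,z)+\|w\|^2/2$.

Take a large multiple $n_0$ of $m$, and then a large $M$. Set $w_n:=M\sum_{n<j\le m}e_j$, so that $w_n=0$ for $n\ge m$. Define
$$x_n:=(\hat x_{n_0+n},w_n)\quad(n\ge0),\qquad q_n:=(\hat q_{n_0+n},Me_{j_n})\quad(n\ge1),$$
and $q_n:=0$ for $n\le0$. For $n\ge0$, put
$$y_n:=(0,0,w_0)-\sum_{k=n-m+1}^nq_k,\qquad\beta_n:=y_n-\nabla f_1(x_n).$$
The vectors $\beta_n$ do not depend on $M$. By (9), $\|\beta_n\|=O((n_0+n)^{-b-1})$ for $n\ge m$.

Let $r_n:=M/3$ for $n<m$, and $r_n:=(z_{n_0+n}-z_{n_0+n+1})/3$ for $n\ge m$. The balls $\overline B_{r_n}(x_n)$ are pairwise disjoint. They avoid the origin and accumulate only there. Define
$$f(x):=f_1(x)+\sum_{n\ge0}\langle x-x_n,\beta_n\rangle\,\chi\big(\|x-x_n\|^2/r_n^2\big).$$
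The $n$-th summand has gradient $O(\|\beta_n\|)$ and Hessian $O(\|\beta_n\|/r_n)$. For $n\ge m$, this Hessian is $O(n_0^{-1/2})$. For $n<m$ and fixed $n_0$, it tends to zero as $M\to\infty$.

Thus $f$ is $C^1$, $\nabla f(0)=0$, and the Hessian of $f$ has spectrum in $[1/s,s]$ away from the origin. This proves (A1). Moreover, $\nabla f(x_n)=y_n$, so
$$\nabla f(x_{n-1})-\nabla f(x_n)=q_n-q_{n-m}\qquad(n\ge1).$$

*Step 5: The sets.* Let $C_j$ consist of all $x=(v,z,w)$ such that
$$z\ge0,\qquad\langle w,e_j\rangle=0,\qquad\epsilon\|v\|\le\|\xi\|\langle v,\zeta^jv_0\rangle,$$
and $\langle x-x_n,q_n\rangle\le0$ for every $n\ge1$ with $j_n=j$. These sets are closed and convex.

By (6), (7) and $\langle\xi,v_0\rangle=\epsilon$, we have $x_n\in C_{j_n}$ for $n\ge1$. By definition of $C_{j_n}$, the point $x_n$ maximizes $\langle\cdot,q_n\rangle$ there. Lemma 2.2 shows that our sequences are those generated by (DB).

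Every $C_j$ contains the ray $L:=\{0\}\times[0,\infty)\times\{0\}$, because $\langle\cdot,q_n\rangle\le0<\langle x_n,q_n\rangle$ on $L$. Conversely, suppose that $(v,z,w)$ is within distance $\varrho$ of every $C_j$. Then $z\ge-\varrho$, $\|w\|\le\sqrt m\varrho$, and
$$\epsilon(\|v\|-\varrho)\le\|\xi\|\big(\langle v,\zeta^jv_0\rangle+\varrho\big)\qquad(1\le j\le m).$$
Averaging over $j$ gives $\|v\|\le(1+\|\xi\|/\epsilon)\varrho$. Hence $C=L$, and the asserted error bound holds.

Finally, $\nabla f(0)=0$ and $\nabla f(x_0)=(0,0,w_0)$ is orthogonal to $L$, so $x^*=0$. Therefore
$$\|x_n-x^*\|\ge z_{n_0+n}=z_1(n_0+n)^{-1/p}.\qquad\square$$

### 3.4. The special case of two sets

For two sets, an explicit finite-dimensional example reaches the endpoint. Its sets are nested, so their modulus of regularity is the identity. As in the classical lower bounds for first-order methods [12], each cycle deals with just one further coordinate.

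**Theorem 3.5.** *Let $\kappa>1$ and $N\ge1$. In a Euclidean space of dimension $N+1$, there are a function $f$ satisfying (A1), a pyramid $C_1$, an edge $C_2$ of $C_1$ and a point $x_0$ such that*
$$\|x_n-x^*\|\ge N^{-1/(s+1/s)}\qquad(1\le n\le2N),$$
*while $\|x_0-x^*\|$ is bounded in terms of $\kappa$ alone.*

*Proof.* Put
$$c:=\frac{(s-1)^2}{2s},\qquad\gamma:=\frac1{1+c}=\frac2{s+1/s},\qquad\tau:=\frac{s+1}{s-1}.$$
We will use the identities $\tau^2=1+2/c$ and $1+c-1/s=c\tau=(s-1/s)/2$.

*The space.* Starting from $T_0=M_1=1$, define for $k\geq1$
$$T_k:=(1+\gamma/k)T_{k-1},\qquad M_{k+1}:=\frac{(\tau^2-1)T_k^2}{\tau^2T_{k+1}^2-T_k^2}M_k<M_k.$$
For $1\le i<N$, put $t_i:=T_i$ and $w_i:=M_i-M_{i+1}$. Put also $t_N:=\tau T_N$ and $w_N:=M_N$. Equip $\mathbb R^N$ with the inner product $\langle u,v\rangle:=\sum_iw_iu_iv_i$. Backward induction gives
$$\sum_{i\ge k}w_i=M_k,\qquad\sum_{i\ge k}w_it_i^2=\tau^2T_k^2M_k\qquad(1\le k\le N).\tag{10}$$

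*The function.* Let $g_k\in\mathbb R^N$ be the indicator of $\{k,\dots,N\}$. With coordinatewise operations, put
$$a_k:=\frac12\Big(1-\frac t{\tau T_k}\Big)g_k,\qquad b_k:=\frac12\Big(1+\frac t{\tau T_k}\Big)g_k.$$
Let $k\le l$ and $\vartheta:=\langle t,g_l\rangle/(\tau T_lM_l)$. By (10) and Cauchy–Schwarz, $0\le\vartheta\le1$. Expanding the products gives
$$\langle a_l,b_k\rangle=\frac{M_l}4\Big(1-\frac{T_l}{T_k}\Big)(1-\vartheta),\qquad\langle a_k,b_l\rangle=\frac{M_l}4\Big(1-\frac{T_l}{T_k}\Big)(1+\vartheta).$$
Both are nonpositive, and both vanish for $k=l$.

Let $K$ be the convex cone generated by $a_1,\dots,a_N$. Then $b_k$ lies in the polar cone of $K$ and is orthogonal to $a_k$. Since $g_k=a_k+b_k$, the metric projection satisfies $P_Kg_k=a_k$.

The function $\frac12\|P_K\cdot\|^2$ is convex, with nonexpansive gradient $P_K$. Hence
$$f_0(v):=\frac1{2s}\|v\|^2+\frac{s-1/s}2\|P_Kv\|^2$$
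satisfies (A1). For $0\le k\le N$, put $u_k:=(1+c)(k+1)(t/T_k-1)_+$. Using $k/T_{k-1}=(k+\gamma)/T_k$, we find
$$u_{k-1}-u_k=(1+c-ct/T_k)g_k=\nabla f_0(g_k)\qquad(1\le k\le N).\tag{11}$$

*The size of the gap.* For $k\geq 1$, the vector $u_k$ is nonnegative and supported in $\{k,\dots,N\}$. So $g_k$ maximizes $\langle\cdot,u_k\rangle$ over $[0,1]^N$, with value $\ell_k:=\langle g_1,u_k\rangle$. By (11),
$$\ell_{k-1}-\ell_k=\langle g_k,\nabla f_0(g_k)\rangle\ge0\qquad(2\le k\le N).$$
Bernoulli's inequality gives
$$\frac{M_k}{M_{k+1}}=1+\Big(1+\frac c2\Big)\Big(\frac{T_{k+1}^2}{T_k^2}-1\Big)\le\Big(\frac{T_{k+1}}{T_k}\Big)^{2+c}.$$
Since $T_N/T_1\le N^\gamma$, we obtain $M_N\ge N^{-1-\gamma}$. As $(1+c)(\tau-1)>1$, it follows that
$$\ell_k\ge\ell_N=(1+c)(\tau-1)(N+1)M_N\ge N^{-\gamma}.\tag{12}$$

*The iteration.* Put $\eta:=N^{-\gamma/2}$. On $\mathbb R^N\times\mathbb R$, take $f(v,z):=f_0(v)+z^2/2$ and
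$$C_1:=\operatorname{conv}\big(([0,1]^N\times\{0\})\cup\{(0,\eta)\}\big),\qquad C_2:=\{0\}\times[0,\eta],\qquad x_0:=(\nabla f_0^*(u_0),\eta).$$
Then $x^*=(0,\eta)$. By (10),
$$\|x_0-x^*\|\le s\|u_0\|\le s(1+c)\|t\|=s(2+c)\tau.$$

We claim that, for $1\le k\le N$,
$$x_{2k-1}=(g_k,0),\qquad q_{2k-1}=(u_k,\eta),\qquad x_{2k}=(0,0),\qquad q_{2k}=(u_0-u_k,0).$$
The recursion in Lemma 2.2 is (11). The functional $\langle\cdot,q_{2k}\rangle$ vanishes on $C_2$. The functional $\langle\cdot,q_{2k-1}\rangle$ attains its maximum $\ell_k$ over the base of $C_1$ at $(g_k,0)$. Its value at the apex is $\eta^2\le\ell_k$, by (12). This proves the claim.

All these iterates have last coordinate zero, so their distance from $x^*$ is at least $\eta$. □

**Remark 3.6.** Mollification preserves (A1) and changes $\nabla f$ by a uniformly small amount. The points $x^*,x_1,\dots,x_{2N}$ depend continuously on such changes. Up to a factor $1/2$, Theorem 3.5 therefore also holds for $C^\infty$ functions, which are very strictly convex in the sense of [3].

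The term $4\nu-2$ has a more elementary cause. It comes from stalling, a known feature of Dykstra's method [2].

**Example 3.7.** Let $X=\mathbb R^3$, $f=\|\cdot\|^2/2$ and $0<\eta\le1$. Put
$$u:=(0,\eta^2,\eta^{2\nu}),\qquad v:=(0,\eta^2,0),\qquad L:=[0,\eta]\times\{(0,0)\}.$$
Let $C_1:=\operatorname{conv}(L\cup\{u\})$, $C_2:=\operatorname{conv}(L\cup\{v\})$ and $x_0:=(\eta,2+\eta^2,0)$. Then $C=L$ and $x^*=(\eta,0,0)$.

Suppose that $x$ is within $\varrho$ of both sets. Write its nearest point in $C_1$ as $(1-t)y+tu$, with $y\in L$ and $t\in[0,1]$. The last coordinate gives $t\eta^{2\nu}\le2\varrho$. Hence
$$\operatorname{dist}(x,C)\le\varrho+\sqrt2\,t\eta^2\le\varrho+\sqrt2(2\varrho)^{1/\nu},$$
so (A2) holds with $r$ independent of $\eta$.

For $1\le k\le\eta^{2-4\nu}$, Lemma 2.2 gives
$$x_{2k-1}=u,\qquad q_{2k-1}=(\eta,2,-k\eta^{2\nu}),\qquad x_{2k}=v,\qquad q_{2k}=(0,0,k\eta^{2\nu}).$$
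Indeed, $q_{2k}$ is orthogonal to $C_2$, and
$$\langle u,q_{2k-1}\rangle=2\eta^2-k\eta^{4\nu}\ge\eta^2=\max_{y\in L}\langle y,q_{2k-1}\rangle.$$
The error is thus at least $\eta$ for $\lfloor\eta^{2-4\nu}\rfloor$ cycles. Adding copies of $X$ as further sets only inserts idle steps. Therefore $p(m,\kappa,\nu)\ge4\nu-2$ for every $m\ge2$.

*Proof of Theorem 1.2.* Theorem 3.3 gives the upper bounds. For $m=2$ and $\nu=1$ it includes the endpoint, since $s+1/s>2$. On a bounded set, a linear error bound implies a Hölder error bound for every $\nu\ge1$. Theorems 3.4 and 3.5 and Example 3.7 therefore give the lower bounds. The last assertion follows from
$$s-1/s\le p(m,\kappa,1)\sin(\pi/m)\le s+1.\qquad\square$$

## 4. Conclusions

For moduli of regularity of power type, the uniform rate of Pinto and Pischke can be replaced by a polynomial one. Its degree necessarily depends on the condition number of $f$. For two sets we have determined the optimal degree exactly. For any number of linearly regular sets we have determined it up to a relative error of $1/\sqrt\kappa$, uniformly in $m$.

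These are statements about dimension-free bounds, and they are compatible with linear convergence for each fixed polyhedral problem. We have not determined the exact value of $p(m,\kappa,1)$ for $m\ge3$, nor the optimal rates in a fixed dimension.

## References

[1] H.H. Bauschke, J.M. Borwein, and P.L. Combettes. Essential smoothness, essential strict convexity, and Legendre functions in Banach spaces. *Communications in Contemporary Mathematics*, 3(4):615–647, 2001.

[2] H.H. Bauschke, R.S. Burachik, D.B. Herman, and C.Y. Kaya. On Dykstra's algorithm: finite convergence, stalling, and the method of alternating projections. arXiv:2001.06747, 2020.

[3] H.H. Bauschke and A.S. Lewis. Dykstra's algorithm with Bregman projections: A convergence proof. *Optimization*, 48(4):409–427, 2000.

[4] A. Beck. On the convergence of alternating minimization for convex programming with applications to iteratively reweighted least squares and decomposition schemes. *SIAM Journal on Optimization*, 25(1):185–209, 2015.

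[5] N. Borchard and G. Wachsmuth. Characterization of Hilbertizable spaces via convex functions. arXiv:2506.04686, 2025.

[6] J.P. Boyle and R.L. Dykstra. A method for finding projections onto the intersection of convex sets in Hilbert spaces. In *Advances in Order Restricted Statistical Inference*, volume 37 of *Lecture Notes in Statistics*, pages 28–47. Springer, 1986.

[7] Y. Censor and S. Reich. The Dykstra algorithm with Bregman projections. *Communications in Applied Analysis*, 2(3):407–419, 1998.

[8] A. Chambolle and T. Pock. A remark on accelerated block coordinate descent for computing the proximity operators of a sum of convex functions. *SMAI Journal of Computational Mathematics*, 1:29–54, 2015.

[9] F. Deutsch and H. Hundal. The rate of convergence of Dykstra's cyclic projections algorithm: the polyhedral case. *Numerical Functional Analysis and Optimization*, 15(5-6):537–565, 1994.

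[10] R.L. Dykstra. An algorithm for restricted least squares regression. *Journal of the American Statistical Association*, 78(384):837–842, 1983.

[11] H. Hundal. An alternating projection that does not converge in norm. *Nonlinear Analysis*, 57(1):35–61, 2004.

[12] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[13] G. Peyré. Robust sublinear convergence rates for iterative Bregman projections. arXiv:2602.01372, 2026.

[14] P. Pinto. On the finitary content of Dykstra's cyclic projections algorithm. *Zeitschrift für Analysis und ihre Anwendungen*, 44(1/2):165–192, 2025.

[15] P. Pinto and N. Pischke. On Dykstra's algorithm with Bregman projections. Version of June 24, 2025. Earlier version: Oberwolfach Preprint 2024-04.

[16] A.B. Taylor, J.M. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, 161:307–345, 2017.

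[17] X. Wang and T.K. Pong. Convergence rate analysis of a Dykstra-type projection algorithm. arXiv:2301.03026, 2023.

[18] A sharp convergence estimate for successive subspace correction methods for composite quadratic optimization. Preprint, arXiv:2612.49630.
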